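# SmoothVote: Asymptotically Tight Bounds on the Certified Robustness Guaranteed by Confidence Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

SmoothMix improves randomized smoothing by suppressing *over-confident, off-class* inputs near each sample. We determine how much this principle can guarantee when it holds in every direction. Suppose that a classifier smoothed at noise level $\sigma$ has confidence at least $p$ at a sample, and that no other class exceeds confidence $\beta$ within distance $D$, where $1/2<\beta<p<1$ are fixed. Let $\Delta=\Phi^{-1}(p)-\Phi^{-1}(\beta)$. The classifier itself may gain less than $0.68\sigma$ in radius, however large $D$ is. In contrast, a supermajority vote over correlated noises, which we call *SmoothVote*, gives a smoothed classifier at noise level $\tau$ whose top-two certificate has radius at least $(\frac12-o(1))\min\{D,\Delta\sigma^2/\tau\}$ as $\tau/\sigma\to0$. This holds uniformly in the dimension and the number of classes. For certificates of any finite resolution, we construct high-dimensional examples on which no base classifier, however trained, beats this bound by more than a factor $1+o(1)$ and an additive $O(\sigma)$. The proof rests on a new dimension-free tail bound for sets whose nearby translates all have bounded Gaussian measure.

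## 1 Introduction

*Randomized smoothing* [1] certifies a prediction by measuring how often it survives Gaussian noise. The certified radius depends on the base classifier only through these frequencies, so much effort has gone into training better base classifiers [2, 3].

Jeong et al. [3] attribute small radii to nearby inputs on which a wrong class is predicted with high confidence. Their method, *SmoothMix*, searches for such inputs without a norm constraint and pushes the predictions along the way toward the uniform distribution. It does not ask that these inputs be classified correctly. This leaves a basic question: if the over-confident inputs were all removed, what certified radius would follow?

The closest known answer is a reduction of Tramèr [4], which turns a detector of attacks of size $D$ into a classifier that is robust at radius $D/2$. That classifier solves a search problem over a ball and comes with no certificate. One can smooth it with noise small enough to stay inside the ball, but this takes a noise level of order $D/\sqrt d$ in dimension $d$. At a fixed sampling budget, the resulting certificate vanishes as $d$ grows.

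**Contribution.** We answer the question for Gaussian smoothing with the top-two certificate of Cohen et al. [1] at finite resolution. Fix $1/2<\beta<p<1$, and assume that calibration holds throughout a ball of radius $D$. We show that the best radius that can be guaranteed at noise level $\tau$, over all dimensions, is

$$
\Big(\frac12+o(1)\Big)\min\Big\{D,\ \frac{\Delta\sigma^2}{\tau}\Big\}\qquad(\tau/\sigma\to0,\ D/\sigma\to\infty).
$$

Thus Tramèr's radius can be *certified*, and the noise level needed is $\Delta\sigma^2/D$ to first order, with no dependence on $d$. The construction uses only label queries to the given classifier. The matching examples apply to every base classifier, and hence to every training method.

Three further results describe the limits of calibration in the worst case:

- At the original noise level, retraining yields no larger certificate.
- At the resolution of $n$ Monte Carlo samples, the guaranteed radius has order $\sigma(\log n)^{1/4}$ once $D$ is large enough.
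- Calibration cannot be replaced by a large distance between the classes.

## 2 Preliminaries

All sets and functions are Borel measurable, and $\|\cdot\|$ is the Euclidean norm. The letters $Z,N,N',N_i$ denote independent standard Gaussian vectors. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

Let $T_\mu(a):=\Phi(\Phi^{-1}(a)+\mu)$ for $a\in[0,1]$. This map is continuous and increasing, has inverse $T_{-\mu}$, and is concave for $\mu\ge0$. We use the following fact [1, 2]: for every $g:\mathbb R^d\to[0,1]$ and $v\in\mathbb R^d$,

$$
T_{-\|v\|}\big(\mathbb E g(Z)\big)\le \mathbb E g(Z+v)\le T_{\|v\|}\big(\mathbb E g(Z)\big).\tag{1}
$$

**Randomized smoothing.** A *score classifier* is any map $F:\mathbb R^d\to[0,1]^C$. This includes hard-label, soft, randomized and abstaining classifiers. Its smoothing at level $\tau$ predicts the class that maximizes $\hat F_c(x):=\mathbb E F_c(x+\tau Z)$.

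Let $\psi_Q$ be $\Phi^{-1}$ clipped to $[-Q,Q]$. The *certified radius at resolution $Q$* is

$$
R_Q(F,\tau;x,y):=\frac\tau2\Big(\psi_Q(\hat F_y(x))-\max_{c\ne y}\psi_Q(\hat F_c(x))\Big).\tag{2}
$$

By (1), the prediction is $y$ on the open ball of this radius around $x$. Note that $R_Q\le\tau Q$.

Clipping reflects that sampling cannot resolve arbitrarily small probabilities. The procedure CERTIFY [1], with $n$ samples and fixed failure probability $\alpha$, has resolution $Q=\Phi^{-1}(\alpha^{1/n})\sim\sqrt{2\log n}$. For hard labels, (2) is at least the one-sided radius $\tau\psi_Q(\hat F_y(x))$ on which CERTIFY is based.

**Calibration.** Fix $f:\mathbb R^d\to\{1,\dots,C\}$ and $\sigma>0$. Let $p_c(x):=\mathbb P(f(x+\sigma Z)=c)$ and $\hat f(x):=\arg\max_c p_c(x)$. For $0<\beta<p<1$, a sample $(x,y)$ is *$(p,\beta,D)$-calibrated* if

$$
p_y(x)\ge p,\qquad p_c(x')\le\beta\quad\text{for all }c\ne y\text{ and }\|x'-x\|\le D.\tag{3}
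$$

We write $q:=\Phi^{-1}(p)$, $b:=\Phi^{-1}(\beta)$ and $\Delta:=q-b$. An *instance* consists of a dimension, a classifier $f$ and a data distribution. It is *calibrated* if (3) holds almost surely.

## 3 Method

### 3.1 Exploring the calibrated classifier itself

When $\beta>1/2$, condition (3) allows $\hat f$ to be wrong inside the ball. We first compute how close such an error can be.

Let $w:=\Phi^{-1}(\frac{1+\beta}2)$ and $S(t):=\Phi(w-t)-\Phi(-w-t)$. The function $S$ decreases from $\beta$ to $0$ on $[0,\infty)$. Define $0<t_0<t_1$ by $S(t_0)=1/2$ and $S(t_1)=1-p$.

**Proposition 1.** *Let $C=2$, $1/2<\beta<p<1$ and $D\ge\sigma t_1$. Around every $(p,\beta,D)$-calibrated sample $(x,y)$, we have $\hat f=y$ on the open ball of radius $\sigma(t_1-t_0)$. For some $f$ and some sample that is calibrated for every $D$, this holds on no larger ball. Moreover,*

$$
t_1-t_0\le q+\Phi^{-1}(3/4)<q+0.68 .
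$$

Confidence $p$ alone already certifies $\sigma q$. To guarantee substantially more, we must change the classifier.

### 3.2 SmoothVote for turning calibration into a certificate

Fix $\tau<\sigma$, a threshold $\theta$ and a number of votes $m$. On input $z$, SmoothVote queries $f$ at $m$ noisy copies of $z$ and accepts a class if it receives at least a fraction $\theta$ of the votes:

$$
F_c(z):=\mathbb P\Big(\frac1m\sum_{i=1}^m\mathbf 1\big\{f\big(z+\sqrt{\sigma^2-\tau^2}\,N_i\big)=c\big\}\ge\theta\Big).\tag{4}
$$

We then smooth $F$ at level $\tau$. Each query has law $\mathcal N(x,\sigma^2I)$, so $f$ is still used at its original noise level. The $m$ queries share the component $\tau Z$.

For $\theta>1/2$, at most one class is accepted. Returning a uniformly random label when none is accepted would add the same amount to every score and leave the smoothed prediction unchanged. In this sense, (4) gives the uniform label to every input of insufficient confidence.

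**Theorem 2.** *Let $0<\beta<p<1$ and $0<\varepsilon<\Delta$. There are $\theta\in(\beta,p)$ and $K>1$, depending only on $p,\beta,\varepsilon$, with the following property. Take any $d,C,f,\sigma$, and let*

$$
\tau\le\sigma/K,\qquad m\ge K(\sigma/\tau)^4,\qquad Q\ge K(\sigma/\tau)^2 .
$$

*Then, for every $D\ge0$ and every $(p,\beta,D)$-calibrated sample $(x,y)$, the classifier (4) satisfies*

$$
R_Q(F,\tau;x,y)\ge\frac12\min\Big\{D,\ \frac{(\Delta-\varepsilon)\sigma^2}{\tau}\Big\}.
$$

The classifier does not depend on $D$, so each sample benefits from its own calibration distance. The certificate is sound whether or not (3) holds. Calibration is used only to show that it is large.

**Why it works.** Let $\sigma=1$. For large $m$, a wrong class is accepted mainly when the shared noise $\tau Z$ raises its vote share from at most $\beta$ to about $\theta$. Gaussian concentration bounds the probability of this by $e^{-\Omega(\tau^{-2})}$, which certifies only a constant radius. The extremal sets for that bound are half-spaces, whose measure grows quickly under translation. Calibration excludes such growth. Theorem 8 in Appendix A shows that calibration to distance of order $1/\tau$ improves the bound to $e^{-\Omega(\tau^{-4})}$.

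**Hard labels.** Almost the same radius is available with the one-sided certificate used in [3], at a noise level smaller by a factor $\sqrt2$.

**Corollary 3.** *In the setting of Theorem 2, with $K$ large enough and $C\ge2$, let $\tau':=\tau/\sqrt2$ and $g(z):=\arg\max_c\mathbb E F_c(z+\tau'Z)$. Then*

$$
\tau'\,\Phi^{-1}\big(\mathbb P(g(x+\tau'Z)=y)\big)\ge\frac12\min\Big\{D,\frac{(\Delta-\varepsilon)\sigma^2}\tau\Big\}-K\tau\sqrt{\log C}
$$

*whenever the right-hand side is positive.*

The proofs for this section are in Appendix B.

## 4 Lower bounds

Given $Q$ and $\varepsilon$, we call a function $r(\tau)$ a *barrier* for a two-class instance if

$$
\mathbb P_{(x,y)}\big(R_Q(F,\tau;x,y)>r(\tau)\big)\le\tfrac12+\varepsilon\qquad\text{for every }\tau>0\text{ and every score classifier }F.
$$

Beyond a barrier, certified accuracy is at chance level even if $F$ is chosen with full knowledge of the data distribution.

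### 4.1 Results for arbitrary base classifiers

**Theorem 4.** *Let $1/2<p<1$, $1-p\le\beta<p$ and $\varepsilon>0$. There is $K=K(p,\beta,\varepsilon)$ such that, for all $\sigma>0$ and all finite $D$ and $Q$, each of the following is a barrier for some $(p,\beta,D)$-calibrated two-class instance:*

- *(a) $r(\tau)=(\Delta+\varepsilon)\sigma^2/(2\tau)+K\sigma$;*
- *(b) $r(\tau)=(q+\varepsilon)\sigma^2/\tau+\varepsilon\sigma$;*
- *(c) $r(\tau)=D/2+K\sigma$, provided that $\beta>1/2$.*

The proof is in Appendix C. At $\tau=\sigma$, part (b) says that no retraining improves the existing radius $\sigma q$ by more than $2\varepsilon\sigma$, however large $D$ is. Parts (a) and (c), together with Theorem 2, give our main conclusion.

**Corollary 5.** *Fix $1/2<\beta<p<1$ and $0<\varepsilon<\min\{\Delta,1/2\}$. Let $R^*(D,\tau)$ be the supremum of all $r$ such that, for some finite $Q$, every $(p,\beta,D)$-calibrated instance admits a score classifier with $R_Q\ge r$ almost surely at noise level $\tau$. There is $K=K(p,\beta,\varepsilon)$ such that, for all $D$ and all $\tau\le\sigma/K$,*

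$$
\frac12\min\Big\{D,\frac{(\Delta-\varepsilon)\sigma^2}\tau\Big\}\le R^*(D,\tau)\le\frac12\min\Big\{D,\frac{(\Delta+\varepsilon)\sigma^2}\tau\Big\}+K\sigma .
$$

### 4.2 Results for a fixed resolution

Lowering $\tau$ increases $\sigma^2/\tau$ but decreases the cap $\tau Q$. Balancing the two gives the following.

**Corollary 6.** *Fix $1/2<\beta<p<1$, $C\ge2$ and $\varepsilon>0$. Let $Q$ be large enough and let $2\sigma\sqrt{\Delta Q}\le D<\infty$. Every $(p,\beta,D)$-calibrated instance with $C$ classes admits a noise level and a hard-label classifier with*

$$
R_Q\ge(2^{-3/4}-\varepsilon)\,\sigma\sqrt{\Delta Q}\quad\text{almost surely}.
$$

*For some $(p,\beta,D)$-calibrated two-class instance, the constant $(2^{-1/2}+\varepsilon)\sigma\sqrt{\Delta Q}$ is a barrier.*

*Proof.* We apply the earlier results with a sufficiently small $\varepsilon'$ in place of $\varepsilon$. For the first claim, use Corollary 3 with $\tau^2=\Delta\sigma^2/(\sqrt2Q)$. Then both $\tau'Q$ and $\Delta\sigma^2/(2\tau)$ equal $2^{-3/4}\sigma\sqrt{\Delta Q}$. For the second, combine Theorem 4(a) with $R_Q\le\tau Q$, and bound the minimum of $\tau Q$ and $(\Delta+\varepsilon')\sigma^2/(2\tau)$ by their geometric mean. ∎

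With $Q\sim\sqrt{2\log n}$, both bounds have order $\sigma(\log n)^{1/4}$.

### 4.3 Ablation: separation in place of calibration

Calibration forces samples of different classes to be at least $D$ apart. This separation does not explain the gain in Theorem 2.

**Proposition 7.** *Let $1/2<p<1$, let $\sigma,\varepsilon>0$, and let $D,Q$ be finite. There is a two-class instance in which $p_y(x)\ge p$ almost surely, the supports of the two classes are at least $D$ apart, and the constant $\sigma(q+\varepsilon)$ is a barrier.*

The gain therefore comes from controlling confidence *away from the data*, which is what SmoothMix attempts to do.

## 5 Discussion and conclusion

Removing over-confident off-class inputs does imply large certified radii, uniformly in the dimension. In the worst case, however, neither the calibrated classifier nor any retraining at the same noise level delivers them. They appear when the smoothing noise is lowered and unconfident votes are discarded, and a simple supermajority vote is then asymptotically optimal.

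**Limitation.** Condition (3) concerns all directions, whereas SmoothMix regularizes along directions found by an attack. We do not prove that its training achieves (3).

Our results are asymptotic, and we report no experiments. The sampling cost of SmoothVote is independent of $d$, but resolving its smallest scores can take a number of samples exponential in $(\sigma/\tau)^4$. Corollary 6 shows that a cost exponential in the fourth power of the radius is unavoidable for the certificate (2).

The lower bounds require a dimension that is large in terms of the other parameters, and they concern Gaussian noise and the certificate (2) only. For the one-sided certificate, a factor $\sqrt2$ in the noise level remains open.

## References

[1] J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[2] H. Salman, J. Li, I. Razenshteyn, P. Zhang, H. Zhang, S. Bubeck, and G. Yang. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.

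[3] J. Jeong, S. Park, M. Kim, H.-C. Lee, D. Kim, and J. Shin. SmoothMix: Training confidence-calibrated smoothed classifiers for certified robustness. *NeurIPS*, 2021.

[4] F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

[5] D. Stutz, M. Hein, and B. Schiele. Confidence-calibrated adversarial training: Generalizing to unseen attacks. *ICML*, 2020.

[6] S. Däubener, K. Maag, D. Krueger, and A. Fischer. Integrating uncertainty quantification into randomized smoothing based robustness guarantees. arXiv:2410.20432, 2024.

[7] A. Levine, A. Kumar, T. Goldstein, and S. Feizi. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.

[8] P. Súkeník, A. Kuvshinov, and S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.

[9] L. Li, J. Zhang, T. Xie, and B. Li. Double sampling randomized smoothing. *ICML*, 2022.

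[10] F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.*, 2000.

[11] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[12] A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv preprint, 2022.

[13] R. Eldan, J. Lehec, and Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. arXiv:1903.04522, 2019.

## A A tail bound for sets with no heavy translate

**Theorem 8.** *Let $B\subseteq\mathbb R^d$ satisfy $\mathbb P(v+Z\in B)\le\beta$ for all $\|v\|\le L$. For $0<\tau<1$, put $s:=\sqrt{1-\tau^2}$ and $u(z):=\mathbb P(z+sN\in B)$. Suppose that $k>0$ and $\theta\in(0,1)$ satisfy $\beta+3e^{-k^2/2}<1$ and*

$$
\mu:=\frac\tau s\Big(\frac Ls+3k\Big)\le\Phi^{-1}\big(\theta\,\Phi(k)\big)-\Phi^{-1}\big(\beta+3e^{-k^2/2}\big).\tag{5}
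$$

*Then $\mathbb P(u(\tau Z)\ge\theta)\le\Phi(k-L/\tau)$.*

### A.1 Proof of Theorem 8

Call $U:\mathbb R^n\to\mathbb R^n$ *predictable* if each $U_j(z)$ depends only on $z_{<j}=(z_1,\dots,z_{j-1})$. *Stopping $U$ at $c$* means replacing $U_j$ by $0$ whenever $U_1^2+\dots+U_j^2>c^2$. The stopped map is predictable, has norm at most $c$, and agrees with $U$ wherever $\|U\|\le c$.

The first lemma steers the noise into a rare event by a predictable shift, after splitting the noise into many independent pieces.

**Lemma 9.** *Let $g:\mathbb R^d\to[0,1]$ have bounded derivatives of all orders, and let $\theta\in(0,1)$, $c\ge0$ and $\zeta>0$. Put $a:=\mathbb P(g(Z)\ge\theta)$. There are $n$, a linear map $\pi:\mathbb R^n\to\mathbb R^d$ with $\pi\pi^\top=I$, and a predictable $U$ with $\|U\|\le c$ such that, for $Z\sim\mathcal N(0,I_n)$,*

$$
\mathbb E\,g\big(\pi(Z+U(Z))\big)\ge\theta\,T_c(a)-\zeta .
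$$

The hypothesis on $B$ controls shifts that are independent of the noise, whereas this shift depends on the noise. The second lemma removes the dependence at a dimension-free cost.

**Lemma 10.** *Let $V$ be predictable on $\mathbb R^n$ with $\|V\|\le L$, and let $\tau,s,k,\mu$ be as in Theorem 8. For every $E\subseteq\mathbb R^n$,*

$$
T_{-\mu}\big(\mathbb P(V(Z)+\tau Z+sN\in E)\big)\le\mathbb P(V(Z)+N'\in E)+3e^{-k^2/2}.
$$

To prove the theorem, apply Lemma 9 with $g(z)=u(\tau z)$ and $c=L/\tau$. This $g$ is a Gaussian convolution of a bounded function, so its derivatives are bounded. Put $V=\tau U$ and $E=\pi^{-1}(B)$.

The vectors $\pi N$ and $\pi N'$ are standard Gaussian in $\mathbb R^d$, and $\|\pi V\|\le L$. Hence

$$
\mathbb P(V+\tau Z+sN\in E)=\mathbb E\,g(\pi(Z+U)),\qquad \mathbb P(V+N'\in E)\le\beta .
$$

The two lemmas and (5) give

$$
\theta\,T_c(a)-\zeta\le T_\mu\big(\beta+3e^{-k^2/2}\big)\le\theta\,\Phi(k).
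$$

Letting $\zeta\to0$ yields $a\le\Phi(k-c)$. ∎

### A.2 Proof of Lemma 9

Fix $0<\eta<\min\{\theta,1/2\}$. Choose a smooth $\chi:\mathbb R\to[\eta,1-\eta]$ that equals $\eta$ on $(-\infty,\theta-\eta]$ and $1-\eta$ on $[\theta,\infty)$. For $0\le t\le1$, let

$$
H_t(x):=\Phi^{-1}\big(\mathbb E\,\chi(g(x+\sqrt{1-t}\,Z))\big).
$$

This function has bounded derivatives of all orders. The backward heat equation for $\Phi(H)$ reads

$$
\partial_tH+\tfrac12\operatorname{tr}\nabla^2H=\tfrac12H\|\nabla H\|^2 .
$$

Let $W$ be a Brownian motion in $\mathbb R^d$. Take the strong solution, started at $X_0=0$ and $c_0=c$, of

$$
dX_t=dW_t+v_t\,dt,\qquad v_t=c_t\nabla H_t(X_t),\qquad dc_t=-\tfrac12c_t\|\nabla H_t(X_t)\|^2dt .
$$

It exists because $c_t$ stays in $[0,c]$, where the coefficients are Lipschitz. Since $d(c_t^2)=-\|v_t\|^2dt$, we have $\int_0^1\|v_t\|^2dt\le c^2$ almost surely.

For $G_t:=H_t(X_t)+c_t$, Itô's formula gives

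$$
dG_t=\langle\nabla H,dW_t\rangle+\tfrac12G_t\|\nabla H\|^2dt .
$$

As $\Phi''(x)=-x\varphi(x)$, the bounded process $\Phi(G_t)$ has no drift and is a martingale. We have $\Phi(H_0(0))\ge(1-\eta)a$. Also, $\Phi(G_1)\le T_c(\eta)$ whenever $g(X_1)\le\theta-\eta$. Therefore

$$
T_c((1-\eta)a)\le\mathbb E\,\Phi(G_1)\le\mathbb P(g(X_1)>\theta-\eta)+T_c(\eta).
$$

For small $\eta$, this implies $\mathbb E g(X_1)\ge\theta T_c(a)-\zeta/2$.

It remains to discretize. Let $\ell$ be a power of two and $n=\ell d$. Let $Z\in\mathbb R^n$ have blocks $Z^{(j)}=\sqrt\ell\,(W_{j/\ell}-W_{(j-1)/\ell})$, and put $\pi z=\ell^{-1/2}\sum_jz^{(j)}$. Define

$$
U^{(1)}=0,\qquad U^{(j+1)}=\sqrt\ell\;\mathbb E\Big[\int_{(j-1)/\ell}^{j/\ell}v_t\,dt\ \Big|\ Z\Big]\quad(1\le j<\ell).
$$

Increments after time $j/\ell$ are independent of the path up to that time. So $U^{(j+1)}$ depends only on $Z^{(1)},\dots,Z^{(j)}$, and $U$ is predictable. Jensen's inequality gives $\|U\|^2\le\mathbb E[\int_0^1\|v_t\|^2dt\mid Z]\le c^2$ almost surely. Stopping at $c$ makes this hold everywhere.

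Finally, martingale convergence gives

$$
\pi(Z+U)=W_1+\mathbb E\Big[\int_0^{1-1/\ell}v_t\,dt\ \Big|\ Z\Big]\longrightarrow X_1\quad\text{in }L^2\text{ as }\ell\to\infty .
$$

Since $g$ is Lipschitz, a large $\ell$ proves the lemma. ∎

### A.3 Proof of Lemma 10

We need the following extension of (1). It is a form of fully adaptive Gaussian composition [12], and we include a short proof in Appendix A.4.

**Lemma 11.** *If $U$ is predictable and $\|U\|\le\mu$, then $\mathbb P(N+U(N)\in E)\ge T_{-\mu}(\mathbb P(N\in E))$ for every set $E$.*

We will correct $Z$ by a vector $M$ so that it becomes independent of $Y:=V(Z)+sN$. The key point is that, given $Z$, this correction is a predictable function of $N$ *in the reverse order of coordinates*.

**Step 1: the correction.** Write $\varphi_s$ for the density of $\mathcal N(0,s^2I)$ in the relevant dimension. The pair $(Z,Y)$ has density

$$
\prod_{i=1}^n\varphi(z_i)\,\varphi_s\big(y_i-V_i(z_{<i})\big).
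$$

Let $\rho_j\varphi$ be the conditional density of $Z_j$ given $(Z_{<j},Y)$. The factors $\varphi_s(y_i-V_i)$ with $i\le j$ do not involve $z_j,\dots,z_n$, so they cancel in the conditioning. Thus the function $\rho_j$ is determined by $(Z_{<j},Y_{>j})$.

Since $V$ is bounded, $\rho_j$ lies between two positive constants for each value of the conditioning variables. The increasing map $\Gamma_j$ that sends $\varphi$ to $\rho_j\varphi$ is therefore a locally bi-Lipschitz bijection of $\mathbb R$. Set

$$
\tilde Z_j:=\Gamma_j^{-1}(Z_j),\qquad M:=Z-\tilde Z .
$$

These vectors have two properties.

1. Given $(Z_{<j},Y)$, the variable $\tilde Z_j$ is standard normal and $\tilde Z_{<j}$ is fixed. Hence $\tilde Z$ is standard Gaussian and independent of $Y$. In particular, $Y+\tau\tilde Z$ has the law of $V(Z)+N'$.
2. The coordinate $M_j$ is a function of $(Z_{\le j},Y_{>j})$, and hence of $(Z,N_{>j})$.

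**Step 2: the size of the correction.** Let $0<\lambda<1$. We have $\rho_j(\Gamma_j)\varphi(\Gamma_j)\Gamma_j'=\varphi$ almost everywhere, and $(\Gamma_j')^\lambda\le1-\lambda+\lambda\Gamma_j'$. Completing the square gives

$$
\mathbb E\Big[\rho_j(Z_j)^{-\lambda}e^{\lambda(1-\lambda)M_j^2/2}\ \Big|\ Z_{<j},Y\Big]
=\int\varphi\big((1-\lambda)x+\lambda\Gamma_j(x)\big)\,\Gamma_j'(x)^\lambda\,dx\le1 .
$$

Put $\mathcal I:=\sum_j\log\rho_j(Z_j)$. Conditioning successively, we get

$$
\mathbb E\exp\big(-\lambda\mathcal I+\lambda(1-\lambda)\|M\|^2/2\big)\le1 .\tag{6}
$$

If $h$ is the density of $Y$, Bayes' rule gives

$$
\mathcal I=\log\frac{\varphi_s(Y-V)}{h(Y)}=\frac{\|V\|^2}{2s^2}+\frac{\langle V,N\rangle}s+\log\frac{\varphi_s(Y)}{h(Y)} .
$$

Each of the following three inequalities fails with probability at most $e^{-k^2/2}$:

$$
\langle V,N\rangle\le Lk,\qquad\log\frac{\varphi_s(Y)}{h(Y)}\le\frac{k^2}2,\qquad\lambda(1-\lambda)\|M\|^2\le2\lambda\mathcal I+k^2 .
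$$

The first is a Gaussian tail bound given $Z$. The other two follow from Markov's inequality, using $\mathbb E[\varphi_s(Y)/h(Y)]=1$ and (6).

Put $J:=L/s+k$ and choose $\lambda=k/(k+\sqrt{J^2+k^2})$. When all three inequalities hold, $2\mathcal I\le J^2$ and

$$
\|M\|^2\le\frac{J^2+k^2}{1-\lambda}+\frac{k^2}\lambda=\big(k+\sqrt{J^2+k^2}\big)^2\le(L/s+3k)^2 .
$$

Thus $(\tau/s)\|M\|\le\mu$ except with probability $3e^{-k^2/2}$.

**Step 3: absorbing the correction into $N$.** Condition on $Z$. By property 2, $-(\tau/s)M$ is a predictable function of $N$ in the order $n,n-1,\dots,1$. Stop it at $\mu$ in that order, and call the result $U$. Apply Lemma 11 given $Z$, and average over $Z$ using the convexity of $T_{-\mu}$:

$$
T_{-\mu}\big(\mathbb P(V+\tau Z+sN\in E)\big)\le\mathbb P\big(V+\tau Z+s(N+U)\in E\big).
$$

By Step 2, the vector on the right equals $Y+\tau\tilde Z$ except with probability $3e^{-k^2/2}$. Property 1 finishes the proof. ∎

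### A.4 Proof of Lemma 11

We use induction on $n$. The case $n=1$ is (1), since $U_1$ is constant.

For $n>1$, put $\mu':=\sqrt{\mu^2-U_1^2}$ and $a(z):=\mathbb P((z,N_2,\dots,N_n)\in E)$. Conditioning on $N_1$ and using the induction hypothesis,

$$
\mathbb P(N+U\in E)\ge\mathbb E\,T_{-\mu'}\big(a(N_1+U_1)\big)=\mathbb P\big((N_1+U_1,\,N_2+\mu')\in E^*\big),
$$

where $E^*:=\{(z,z'):z'\le\Phi^{-1}(a(z))\}$. The planar set $E^*$ has Gaussian measure $\mathbb P(N\in E)$, and the constant shift $(U_1,\mu')$ has norm $\mu$. Now apply (1). ∎

## B Proofs for Section 3

By rescaling, we take $\sigma=1$ here and in Appendix C.

### B.1 Proof of Proposition 1

Let $u=1-p_y$. Suppose that $u\ge1/2$ somewhere in the stated ball. By continuity, $u(x')=1/2$ for some $x'$ at distance $r\in(0,t_1-t_0)$ from $x$.

Choose coordinates with $x'=t_0e_1$ and $x=(t_0+r)e_1$. The origin is within $D$ of $x$, so $u(0)\le\beta$. Integrating out the other coordinates gives $u(te_1)=\int g(z)\varphi(z-t)\,dz$ for some $g:\mathbb R\to[0,1]$. Consider

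$$
\kappa(z):=\varphi(z-t_0-r)+\nu\varphi(z)-\lambda\varphi(z-t_0).
$$

The ratio $\kappa(z)/\varphi(z-t_0)$ has the form $c_1e^{rz}+\nu c_2e^{-t_0z}-\lambda$ with $c_1,c_2>0$. Choose $\nu>0$ so that it takes equal values at $\pm w$, and then $\lambda$ so that these values are zero. By convexity, $\kappa\le0$ on $[-w,w]$ and $\kappa\ge0$ elsewhere. Hence

$$
0\le\int\kappa\,\big(g-\mathbf 1_{[-w,w]}\big)=u(x)-S(t_0+r)+\nu\,(u(0)-\beta).
$$

This gives $u(x)\ge S(t_0+r)>1-p$, a contradiction.

For tightness, let $f$ be wrong exactly on the slab $|z_1|\le w$, and take $x=t_1e_1$. Then $u(z)=S(|z_1|)\le\beta$ everywhere, and $u(te_1)>1/2$ for $0\le t<t_0$.

Finally, $1-p=S(t_1)\le\Phi(w-t_1)$ gives $t_1\le w+q$. Similarly, $1/2=S(t_0)\ge2\Phi(w-t_0)-1$ gives $w-t_0\le\Phi^{-1}(3/4)$. ∎

### B.2 Proof of Theorem 2

Choose $\beta<\theta'<\theta<p$ and $k>0$ with

$$
\Phi^{-1}(\theta'\Phi(k))-\Phi^{-1}(\beta+3e^{-k^2/2})\ge\Delta-\varepsilon/2 .
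$$

This is possible by taking $\theta'$ close to $p$ and $k$ large. Every requirement on $K$ below depends only on these choices.

Put $L:=\min\{D,(\Delta-\varepsilon)/\tau\}$, $s:=\sqrt{1-\tau^2}$ and $u_c(z):=\mathbb P(f(z+sN)=c)$. For large $K$,

$$
\frac\tau s\Big(\frac Ls+3k\Big)\le\frac{\Delta-\varepsilon}{s^2}+\frac{3k\tau}s\le\Delta-\frac\varepsilon2 .
$$

For $c\ne y$, Theorem 8 therefore applies to $B=f^{-1}(c)-x$ with threshold $\theta'$. Together with Hoeffding's inequality for the $m$ votes given $Z$, it yields

$$
\hat F_c(x)\le\Phi(k-L/\tau)+e^{-2m(\theta-\theta')^2}\le\Phi(k+1-L/\tau).\tag{7}
$$

For the last step, $m\ge K\tau^{-4}$ makes the exponential at most $\varphi(k+1+\Delta/\tau^2)$. This number is a lower bound for $\varphi$ on $[k-L/\tau,\ k+1-L/\tau]$.

The vote share of class $y$ has mean $p_y(x)\ge p$. By (1), $u_y$ is $1/s$-Lipschitz. The Gaussian Poincaré inequality and the law of total variance then bound the variance of the vote share by $\tau^2/s^2+1/(4m)$. For large $K$, Chebyshev's inequality gives

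$$
\hat F_y(x)\ge\Phi(k+1).\tag{8}
$$

For large $K$ we also have $Q\ge k+1+\Delta/\tau^2$, so neither bound is clipped. Substituting (7) and (8) into (2) gives $R_Q\ge L/2$. ∎

### B.3 Proof of Corollary 3

Let $S_c(z):=\mathbb E F_c(x+\tau'z+\tau'N)$, so that $\mathbb E S_c(Z)=\hat F_c(x)$. With $L$ and $k$ as above, put

$$
a:=L/\tau-k-1,\qquad t:=\frac{a-\sqrt{2\log(2\pi C)}}{\sqrt2}-1 .
$$

For large $K$, we have $\tau'(t-1)\ge L/2-K\tau\sqrt{\log C}$. We may therefore assume that $t>1$.

By (8), $\mathbb E S_y(Z)\ge3/4$, so $\mathbb P(S_y(Z)\ge1/2)\ge1/2$. By (1), $S_y>\Phi(-t)$ at every point at distance less than $t$ from $\{S_y\ge1/2\}$. Gaussian isoperimetry gives $\mathbb P(S_y(Z)\le\Phi(-t))\le\Phi(-t)$.

For the other classes, note that

$$
C\,\Phi(-a)\le Ce^{-a^2/2}\le\varphi(t+1)^2\le\Phi(-t)^2 .
$$

By (7), Markov's inequality and a union bound, some $c\ne y$ has $S_c(Z)\ge\Phi(-t)$ with probability at most $\Phi(-t)$. Hence

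$$
\mathbb P(g(x+\tau'Z)\ne y)\le2\Phi(-t)\le\Phi(1-t).
$$

The last inequality holds at $t=1$, and extends to $t>1$ by log-concavity of $\Phi$. The one-sided radius is thus at least $\tau'(t-1)$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4 and Proposition 7

We work in $\mathbb R\times\mathbb R^d$ with labels $\pm1$, and let $d\to\infty$ with all other parameters fixed. For $K_0\ge0$ and $a>0$, let $\xi$ be uniform on the centered sphere in $\mathbb R^d$ of radius $\rho$, where $\rho^2=2a\sqrt{2d}$. Let $P(K_0,a)$ be the distribution with equally likely labels and inputs

$$
x_-=(-K_0,0),\qquad x_+=(K_0,\xi).
$$

**Lemma 12.** *Fix $K_0,a,Q,\varepsilon$. For all large $d$, the function $K_0+a/\tau+\varepsilon$ is a barrier for $P(K_0,a)$.*

Let $t(z):=(\|z\|^2-d)/\sqrt{2d}$. By the central limit theorem, $t(Z)$ converges in law to $\mathcal N(0,1)$. Moreover,

$$
t(z+Z)=t(Z)+\frac{\|z\|^2}{\sqrt{2d}}+\frac{2\langle z,Z\rangle}{\sqrt{2d}},\tag{9}
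$$

and the last term has variance $2\|z\|^2/d$. So, in Kolmogorov distance, the law of $t(z+Z)$ converges to $\mathcal N(0,1)$ uniformly over $\|z\|\le D$. It converges to $\mathcal N(2a,1)$ uniformly over $\big|\|z\|-\rho\big|\le D$.

For $A\ge0$, define

$$
f(x_1,z):=\operatorname{sign}\big(t(z)-a+A\operatorname{sign}x_1\big).
$$

Uniformly over all $(x_1,z)$ within distance $D$ of a sample of class $y$, we obtain

$$
p_y(x_1,z)=\Phi(yx_1)\,\Phi(a+A)+\Phi(-yx_1)\,\Phi(a-A)+o(1).\tag{10}
$$

In particular, the off-class confidence there is at most $\Phi(A-a)+o(1)$.

**Part (a).** Take $A=(q+b)/2$, which is nonnegative because $\beta\ge1-p$, and $a=(\Delta+\varepsilon)/2$. Then $A-a=b-\varepsilon/2$ and $A+a=q+\varepsilon/2$. Choose $K_0$ with $\Phi(-K_0)<\Phi(q+\varepsilon/2)-p$. By (10), the instance is calibrated for large $d$. Lemma 12 gives the barrier.

**Part (b).** Take $A=K_0=0$ and $a=q+\varepsilon$. By (10), the true-class confidence tends to $\Phi(q+\varepsilon)>p$ throughout the ball. The off-class confidence is then below $1-p\le\beta$. Lemma 12 applies again.

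**Part (c).** Choose $K_1$ with $\Phi(-K_1)<\beta-1/2$, and put $M=(D+K_1)/2$. Let $f(x_1,z)$ be $\operatorname{sign}x_1$ if $|x_1|>M$, and $\operatorname{sign}t(z)$ otherwise. Use the two equally likely samples $(y(M+q),0)$, with labels $y=\pm1$.

Each sample has true-class confidence at least $\Phi(q)=p$. Within distance $D$ of it, the off-class confidence is at most

$$
\Phi(-(2M+q-D))+\tfrac12+o(1)<\beta
$$

for large $d$. Certified balls with different labels are disjoint, so the two radii cannot both exceed $M+q=D/2+K_1/2+q$.

**Proposition 7.** Take $f=\operatorname{sign}x_1$ and the distribution $P(q,a)$ with $a=\varepsilon q/(2Q)$. Every sample has confidence $p$. The classes are at least $\rho$ apart, and $\rho\ge D$ for large $d$.

For $\tau\le q/Q$, we have $R_Q\le q$. For $\tau>q/Q$, Lemma 12 with $\varepsilon/2$ gives the bound $q+a/\tau+\varepsilon/2\le q+\varepsilon$. ∎

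### C.2 Proof of Lemma 12

Write $\psi=\psi_Q$. It is nondecreasing and Lipschitz on $[0,1]$, with constant $1/\varphi(Q)$. We show that, for each class $c$,

$$
\tau\,\big|\psi(\hat F_c(x_+))-\psi(\hat F_c(x_-))\big|\le2K_0+2a/\tau+2\varepsilon\tag{11}
$$

with probability $1-o(1)$ over $\xi$, uniformly in $F$ and $\tau$. When (11) holds for both classes, (2) shows that the radii at $x_+$ and $x_-$ sum to at most its right-hand side. They cannot then both exceed $K_0+a/\tau+\varepsilon$. Since $x_-$ is deterministic, the lemma follows.

By (1), changing the first coordinate of $x_+$ to $-K_0$ costs at most $2K_0$ in (11). Let $g(z):=\mathbb E F_c(-K_0+\tau N,z)$, with $N$ one-dimensional, and let $\hat g(z):=\mathbb E g(z+\tau Z)$.

The function $\tau\hat g$ is $1$-Lipschitz. The Poincaré inequality on the sphere gives $\operatorname{Var}(\tau\hat g(\xi))\le\rho^2/(d-1)\to0$. So replacing $\hat g(\xi)$ by its mean costs at most $\varepsilon$, with probability $1-o(1)$ uniformly in $F$ and $\tau$. It remains to show that, for large $d$ and all $g$ and $\tau$,

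$$
\tau\,\big|\psi(\mathbb E g(\xi+\tau Z))-\psi(\mathbb E g(\tau Z))\big|\le2a/\tau+\varepsilon .\tag{12}
$$

**Small $\tau$.** For $\tau\le\tau_0:=\varepsilon/(2Q)$, inequality (12) follows from $|\psi|\le Q$.

**Large $\tau$.** Let $\xi'$ be an independent copy of $\xi$. The $\chi^2$-divergence of the law of $\xi+\tau Z$ from that of $\tau Z$ is

$$
\mathbb E\,e^{\langle\xi,\xi'\rangle/\tau^2}-1\le e^{\rho^4/(2d\tau^4)}-1=e^{4a^2/\tau^4}-1 .
$$

Their total variation distance is therefore $O(\tau^{-2})$, uniformly in $d$. So (12) holds for all $\tau\ge\tau_1$, where $\tau_1$ depends only on $a,Q,\varepsilon$.

**Intermediate $\tau$.** The likelihood ratio of the two laws at $z$ is proportional to $\mathbb E\cosh(\langle\xi,z\rangle/\tau^2)$, which increases with $\|z\|$. Fix $\gamma=\mathbb E g(\tau Z)$. By the Neyman–Pearson lemma, $\mathbb E g(\xi+\tau Z)$ is minimized by the indicator of a centered ball and maximized by the indicator of the complement of one.

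By (9), $t(\xi/\tau+Z)$ is within $o(1)$ of $\mathcal N(2a/\tau^2,1)$ in Kolmogorov distance, uniformly over $\tau\in[\tau_0,\tau_1]$. Hence, uniformly in $g$ and in such $\tau$,

$$
T_{-2a/\tau^2}(\gamma)-o(1)\le\mathbb E g(\xi+\tau Z)\le T_{2a/\tau^2}(\gamma)+o(1).
$$

Since $|\psi(T_\mu(\gamma))-\psi(\gamma)|\le|\mu|$ and $\psi$ is Lipschitz, (12) follows. ∎

## D Related work

**Calibration and rejection.** Stutz et al. [5] train networks toward uniform predictions on adversarial examples so that these can be rejected. Jeong et al. [3] bring this idea to smoothed classifiers and support it empirically. Condition (3) is our formalization of their goal. The factor $1/2$ relating detection to classification is due to Tramèr [4]. Däubener et al. [6] smooth a classifier that rejects uncertain inputs, certify the absence of confident label changes, and observe that rejection can enlarge the radius. SmoothVote also uses rejection. What we add is the implication from calibration to a large certificate, together with its optimal noise level.

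**Limits of smoothing certificates.** Theorem 1 of [3] and Súkeník et al. [8] use the concentration of the Gaussian norm to limit input-dependent noise scales. Our examples use the same statistic, but they limit every base classifier at every constant noise scale. Slabs also occur as extremal sets in Levine et al. [7], where the extra constraint is on the gradient norm. Certificates that use additional information about the classifier, such as [7, 9], fall outside our lower bounds.

**Gaussian inequalities.** Lemma 9 adapts the martingale proof of Gaussian isoperimetry [10] and the drift method of [11]. The correction in Lemma 10 is a Knothe–Rosenblatt map, and the calculation leading to (6) is the one in the transport proof of the Prékopa–Leindler inequality. Eldan et al. [13, Theorem 6] compare a drifted Brownian motion with a Gaussian location mixture in Wasserstein distance, with a loss that depends on the dimension. To our knowledge, the reverse predictability used in Lemma 10 and the resulting Theorem 8 are new.
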